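# The Shape of the Solution Set of a Nonlinear P_* Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized central path of Zhao and Li leads to the solution set of any solvable continuous P_* complementarity problem. For nonlinear mappings this set need not be convex, and we ask what it looks like. Let $f$ be a continuous $P_*(\kappa)$-mapping on $R^n$ whose problem is solvable. We show that, when the center of the regularization is allowed to move, the path converges along subsequences to a retraction of $R^n$ onto the solution set with Lipschitz constant $(2+\kappa)/(2\sqrt{1+\kappa})$. No smaller constant is valid in all dimensions. In particular, the solution set is contractible, even when it is unbounded. It is also convex up to a diagonal scaling of the weights by factors in $[1,1+\kappa]$, and this interval is sharp. If $f$ is real analytic, the solution set is homeomorphic to a closed ball or a closed half-space, whose interior corresponds to the maximally complementary solutions. For every $\kappa>0$, this last conclusion can fail for $C^\infty$ mappings.

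**Key words.** Nonlinear complementarity problems, P_*-mappings, regularized central path, Lipschitz retracts, generalized convexity, maximally complementary solutions.

## 1. Introduction

Given a continuous mapping $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad f(x)\ge 0,\quad x^Tf(x)=0.$$

Its solution set is denoted by $S^*$. For $\kappa\ge0$, put

$$\tau=1+\kappa,\qquad \Phi(w)=\sum_i\max\{w_i,\tau w_i\}.$$

The mapping $f$ is a $P_*(\kappa)$-mapping if

$$\Phi\big((x-x')\circ(f(x)-f(x'))\big)\ge0\quad\text{for all }x,x'\in R^n,\tag{1}$$

where $\circ$ is the componentwise product. It is a P_*-mapping if (1) holds for some $\kappa$. This is the normalization of [19]; many authors write $4\kappa$ for our $\kappa$. The case $\kappa=0$ is monotonicity. For the affine case, see [7, 13] and the recent paper [9].

Zhao and Li [18, 19] introduced the *regularized central path*, which is defined by

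$$Xy=\theta a,\quad y=(1-\theta)(f(x)+\theta^px)+\theta b,\quad (x,y)>0,\quad \theta\in(0,1).\tag{2}$$

Here $a>0$, $b\in R^n$ and $p>0$ are fixed. The merit of this path is that it can be followed when $S^*$ is unbounded, in which case a P_* problem has no strictly feasible point [17]. Under suitable choices of the parameters, the algorithm of [19] accumulates at "scaled least 2-norm solutions" if $p<1$, and at maximally complementary solutions if $p>1$.

For monotone problems these limits have a clear geometric setting. The set $S^*$ is convex [11], its least 2-norm element is the projection of the origin, and its relative interior consists of solutions with maximal support. The set $S^*$ is also convex for affine P_*-mappings [7]. For nonlinear P_*-mappings it can be curved, as Example 3.1 shows. This raises the question studied here: *what kind of set does the regularized central path lead to?* In particular, is the end of the path still a projection of some sort, and do the maximally complementary solutions form an interior?

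The closest results known to us concern the larger class of P_0-mappings. Facchinei [10] and Gowda and Sznajder [12] proved that $S^*$ is connected if it is bounded. Sznajder and Gowda [16] studied the limits of the Tikhonov trajectory. Boundedness cannot be dropped in that class: the P_0-mapping $f(x)=(0,\sin x_1)$ has a solution set with infinitely many components. We know of no earlier result giving even the connectedness of $S^*$ for all continuous P_*-mappings.

Let $f$ be a continuous $P_*(\kappa)$-mapping with $S^*\ne\emptyset$, and put

$$L=\frac{1+\tau}{2\sqrt\tau}=\frac{2+\kappa}{2\sqrt{1+\kappa}}.$$

Our answer has three parts.

1. For $p<1$, every accumulation point of the path is the value at the origin of an $L$-Lipschitz retraction of $R^n$ onto $S^*$. Every nonempty intersection of $S^*$ with a box is an $L$-Lipschitz retract too. The constant $L$ is the best one that is independent of $n$.
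2. The set $S^*$ is *scaled convex*, a property that reduces to convexity when $\kappa=0$. Among real analytic sets, this property characterizes the zero sets of continuous P_*-mappings.
3. If $f$ is real analytic, then $S^*$ is a topological ball or half-space, and its interior is the set of maximally complementary solutions. If $f$ is only $C^\infty$, then $S^*$ need not be a manifold.

Several tools are borrowed. Lemma 2.1 is a form of the Kantorovich inequality, related to the estimates of Newton directions in [13]. Lemma 2.2 adapts Minty's parametrization of monotone operators [14]. The retraction theorem is modeled on the theory of nonexpansive retracts; see Bruck [6]. The analytic case uses theorems of Borel and Haefliger [5] and of Basu, Gabrielov and Vorobjov [2].

Section 2 contains the basic estimates. The three parts above are proved in Sections 3, 4 and 5, and some remarks close the paper.

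*Notation:* $\|\cdot\|$ is the 2-norm, $e$ the vector of ones, $e^i$ the $i$th unit vector, $E$ the identity matrix, and $X=\mathrm{diag}(x)$. For an index set $K$ we write $\pi_K(w)=w_K=(w_i)_{i\in K}$. When two points are compared, $\Delta$ denotes the difference of the corresponding quantities. A *box* is a product of nonempty closed intervals, possibly degenerate or unbounded. A *retraction* onto $C\subseteq R^n$ is a continuous map $R^n\to C$ that fixes each point of $C$. Finally, $\mathcal D$ is the set of diagonal matrices with diagonal entries in $[1,\tau]$.

## 2. Basic estimates

The function $\Phi$ is increasing, positively homogeneous and subadditive. Moreover,

$$\Phi(u\circ v)=\max_{D\in\mathcal D}u^TDv\le\tau\|u\|\|v\|,\qquad \Phi(-w)=-e^Tw\ \text{ for }w\ge0.$$

These facts will be used without comment.

**Lemma 2.1.** *If $\Phi(u\circ v)\ge0$, then $\|u\|\le L\|u+v\|$ and $\|v\|\le L\|u+v\|$.*

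*Proof.* Choose $D\in\mathcal D$ with $u^TDv\ge0$. Since $d^2+\tau\le(1+\tau)d$ for $d\in[1,\tau]$,

$$2\sqrt\tau\,\|Du\|\|u\|\le\|Du\|^2+\tau\|u\|^2\le(1+\tau)u^TDu\le(1+\tau)u^TD(u+v).$$

The last term is at most $(1+\tau)\|Du\|\|u+v\|$. This proves the first bound, and the second follows by symmetry. □

It is convenient to treat $x$ and $f(x)$ symmetrically.

**Definition 2.1.** *A $P_*(\kappa)$-graph is a closed set $G\subseteq R^n\times R^n$, homeomorphic to $R^n$, such that $\Phi(\Delta x\circ\Delta y)\ge0$ for any two points $(x,y),(x',y')\in G$. Its zero set is $Z(G)=\{x:(x,0)\in G\}$.*

**Lemma 2.2.** *Let $G$ be a $P_*(\kappa)$-graph. Let $g(x)=(g_1(x_1),\dots,g_n(x_n))$, where all difference quotients of the $g_i$ lie in a compact subinterval of $(0,\infty)$. Then $\Gamma(x,y)=y+g(x)$ is a bijection from $G$ onto $R^n$ with a Lipschitz inverse.*

*Proof.* For two points of $G$, write $\Delta g=W\Delta x$, where $W$ is diagonal with entries in the given interval. Apply Lemma 2.1 to $u=W^{1/2}\Delta x$ and $v=W^{-1/2}\Delta y$. Since $u+v=W^{-1/2}\Delta\Gamma$, we get $\|(\Delta x,\Delta y)\|\le c\|\Delta\Gamma\|$, with $c$ independent of the two points. Thus $\Gamma$ is injective, and its image is closed because $G$ is closed. The image is open by invariance of domain, so it is $R^n$. □

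Now let $f$ be a continuous $P_*(\kappa)$-mapping with $S^*\neq\emptyset$. Its graph is a $P_*(\kappa)$-graph, and we need two others. The first is

$$G_1=\{(x,f(x)-y):\ x\ge0,\ y\ge0,\ x^Ty=0\}.$$

The complementary pairs $(x,y)$ form a closed copy of $R^n$, parametrized by $x-y$, and any two of them satisfy $\Delta x\circ\Delta y\le0$. Hence $G_1$ is a $P_*(\kappa)$-graph, and $Z(G_1)=S^*$.

For $x,x'\in S^*$ we have $\Delta x\circ\Delta f=-x\circ f(x')-x'\circ f(x)\le0$. Therefore (1) gives

$$x\circ f(x')=0\quad\text{for all }x,x'\in S^*.\tag{3}$$

It follows that the sets

$$I=\{i:x_i>0\text{ for some }x\in S^*\},\qquad J=\{j:f_j(x)>0\text{ for some }x\in S^*\}$$

are disjoint. Let $O$ consist of the remaining indices. A solution $x$ is *maximally complementary* if $x_I>0$ and $f_J(x)>0$.

Exchanging $x_j$ and $f_j(x)$ for $j\in J$ in the graph of $f$ gives a second $P_*(\kappa)$-graph $G_2$. After the zero coordinates are omitted, the set $Z(G_2)\cap\{w:w_O=0\}$ becomes

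$$A=\{(x_I,f_J(x)):\ x\in R^n,\ x_{J\cup O}=0,\ f_{I\cup O}(x)=0\}.\tag{4}$$

The map $x\mapsto(x_I,f_J(x))$ is a homeomorphism from $S^*$ onto $\{w\in A:w\ge0\}$. It carries the maximally complementary solutions onto $\{w\in A:w>0\}$.

## 3. The end of the path is a retraction

We start from a known result.

**Theorem 3.1.** ([18]; see also [19, Theorem 2.1].) *Let $f:R^n\to R^n$ be a continuous P_*-mapping. For all $a>0$, $b\in R^n$, $p>0$ and $\theta\in(0,1)$, system (2) has exactly one solution.*

We move the center of the regularization from the origin to a point $z\in R^n$:

$$Xy=\theta a,\quad y=(1-\theta)(f(x)+\theta^p(x-z))+\theta b,\quad (x,y)>0.\tag{5}$$

For fixed $\theta$, this is (2) with $b-(1-\theta)\theta^{p-1}z$ in place of $b$. It thus has a unique solution, whose first part we denote by $x(\theta,z)$.

**Theorem 3.2.** *Let $f$ be a continuous $P_*(\kappa)$-mapping with $S^*\ne\emptyset$. Let $a>0$, $b\in R^n$ and $p\in(0,1)$.*

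*(i) For each $\theta\in(0,1)$, the map $x(\theta,\cdot)$ is $L$-Lipschitz.*

*(ii) Every sequence $\theta_k\to0$ has a subsequence along which $x(\theta_k,\cdot)$ converges, uniformly on bounded sets, to an $L$-Lipschitz retraction $\mathcal R$ of $R^n$ onto $S^*$. Moreover,*

$$\|\mathcal R(z)-z\|\le L\,\mathrm{dist}(z,S^*)\quad\text{for all }z\in R^n.\tag{6}$$

*Proof.* Put $\nu=\theta/(1-\theta)$ and $\bar y=y/(1-\theta)$. Then (5) reads

$$x\circ\bar y=\nu a,\qquad \theta^p(z-x)=f(x)-\bar y+\nu b.\tag{7}$$

Compare the solutions for two centers and the same $\theta$. The first equation gives $\Delta x\circ\Delta\bar y\le0$. The second then gives

$$\Delta x\circ(\Delta z-\Delta x)\ge\theta^{-p}\Delta x\circ\Delta f.$$

Part (i) follows from (1) and Lemma 2.1.

Let $s\in S^*$ and $x=x(\theta,z)$. Since $(x-s)\circ(\bar y-f(s))\le x\circ\bar y=\nu a$, equation (7) yields

$$(x-s)\circ(f(x)-f(s))\le\theta^p(x-s)\circ(z-x)+\nu a-\nu(x-s)\circ b.$$

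Apply $\Phi$ and divide by $\theta^p$ to obtain

$$0\le\Phi\big((x-s)\circ(z-x)\big)+\frac{\tau\theta^{1-p}}{1-\theta}\big(e^Ta+\|b\|\|x-s\|\big).\tag{8}$$

For $z=s$ the first term on the right is $-\|x-s\|^2$. As $p<1$, it follows that $x(\theta,s)\to s$ when $\theta\to0$.

By this fact and (i), the Arzelà–Ascoli theorem applies to the maps $x(\theta_k,\cdot)$. Any limit $\mathcal R$ is $L$-Lipschitz and fixes $S^*$ pointwise. Passing to the limit in (5) shows that $\mathcal R(z)\in S^*$. Passing to the limit in (8) gives

$$\Phi\big((\mathcal R(z)-s)\circ(z-\mathcal R(z))\big)\ge0\quad\text{for all }s\in S^*.$$

Lemma 2.1 now gives $\|z-\mathcal R(z)\|\le L\|z-s\|$, which is (6). □

For $\kappa=0$, inequality (6) says that $\mathcal R$ is the orthogonal projection. In general we have the following consequences.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the set $S^*$ is contractible, and any $s,s'\in S^*$ are joined in $S^*$ by a curve of length at most $L\|s-s'\|$. Every accumulation point $\hat x$ of $x(\theta,0)$ as $\theta\to0$ satisfies $\|\hat x\|\le L\min_{s\in S^*}\|s\|$.*

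*Proof.* The maps $x\mapsto\mathcal R((1-t)x+ts)$, $t\in[0,1]$, contract $S^*$ to $s$. Taking $x=s'$ gives the curve. For the last claim, choose $\theta_k\to0$ with $x(\theta_k,0)\to\hat x$ and use (6). □

The retraction property survives the addition of bounds on the variables. For a box $Q$, let $q(x)=x-\Pi_Q(x)$, where $\Pi_Q$ is the orthogonal projection. Each $q_i$ is a nondecreasing 1-Lipschitz function of $x_i$, and

$$(x-c)\circ q(x)\ge q(x)\circ q(x)\quad\text{for all }c\in Q.\tag{9}$$

If $G$ is a $P_*(\kappa)$-graph, $\mu>0$ and $z\in R^n$, then by Lemma 2.2 there is exactly one $(x,y)\in G$ with

$$y+\mu^2(x-z)+\mu q(x)=0.\tag{10}$$

**Theorem 3.3.** *Let $f$ be a continuous $P_*(\kappa)$-mapping, and let $Q$ be a box that meets $S^*$. Then there is an $L$-Lipschitz retraction of $R^n$ onto $S^*\cap Q$.*

*Proof.* Let $x=x_\mu(z)$ be given by (10) with $G=G_1$. Since $z-x=\mu^{-2}y+\mu^{-1}q(x)$, we have

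$$\Delta x\circ(\Delta z-\Delta x)\ge\mu^{-2}\Delta x\circ\Delta y.$$

Thus $x_\mu$ is $L$-Lipschitz by Lemma 2.1. By uniqueness, it fixes $S^*\cap Q$ pointwise. Along some sequence $\mu\to0$, the maps $x_\mu$ therefore converge to an $L$-Lipschitz map that fixes $S^*\cap Q$.

Fix $z$. By (10) we have $y\to0$, so the limit of $x_\mu(z)$ lies in $Z(G_1)=S^*$. For $s\in S^*\cap Q$, relations (9) and (10) give

$$0\le\Phi\big((x-s)\circ y/\mu\big)\le\mu\tau\|x-s\|\|z-x\|-\|q(x)\|^2.$$

Hence $q(x)\to0$, and the limit lies in $Q$. □

We next show that no other construction can improve the constant $L$.

**Example 3.1.** Let $\gamma_1,\dots,\gamma_n:R\to R$ vanish at $0$ and have all their difference quotients in $[1,\tau]$. Define

$$\psi(x)=(\gamma_1^{-1}(x_1),\dots,\gamma_n^{-1}(x_n)),\qquad M=E-ee^T/n,\qquad f(x)=M\psi(x).$$

For any two points there is $D\in\mathcal D$ with $D\Delta x=\tau\Delta\psi$. Then $\Delta x^TD\Delta f=\tau\Delta\psi^TM\Delta\psi\ge0$, so $f$ is a $P_*(\kappa)$-mapping. Since $e^Tf(x)=0$, the inequality $f(x)\ge0$ forces $f(x)=0$. Hence $S^*$ is the curve $\{\gamma(t):t\ge0\}$.

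**Proposition 3.1.** *Let $\kappa>0$ and $L'<L$. For some $n$ there is a real analytic $P_*(\kappa)$-mapping on $R^n$ with solutions $s\neq s'$ such that every curve joining them in $S^*$ is longer than $L'\|s-s'\|$. In particular, there is no $L'$-Lipschitz retraction onto $S^*$.*

*Proof.* Consider the 1-periodic function equal to $\tau$ on $[0,1/(1+\tau))$ and to $1$ on the rest of $[0,1)$. Its mean is $2\tau/(1+\tau)$ and its mean square is $\tau$. A Fejér mean $h$ of sufficiently high order is therefore a trigonometric polynomial with values in $[1,\tau]$ such that

$$\Big(\int_0^1h^2\Big)^{1/2}>L'\int_0^1h.$$

Let $n$ exceed the degree of $h^2$, and take $\gamma_i(t)=\int_0^th(r+i/n)\,dr$ in Example 3.1. Then $f$ is real analytic, and

$$\|\gamma'(t)\|^2=n\int_0^1h^2\ \text{ for all }t,\qquad \|\gamma(1)-\gamma(0)\|=\sqrt n\int_0^1h.$$

Every curve in $S^*$ from $\gamma(0)$ to $\gamma(1)$ covers the arc $\gamma([0,1])$, and the result follows. □

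## 4. Scaled convexity

The scaled least 2-norm solutions of [19] arise by inserting a diagonal matrix into the inequality that characterizes a projection. We make a similar change in the definition of convexity.

**Definition 4.1.** *A closed set $C\subseteq R^m$ is scaled convex (with constant $\kappa$) if, for all $s^1,\dots,s^r\in C$ and all positive $\lambda_1,\dots,\lambda_r$ with sum $1$, there are $D_1,\dots,D_r\in\mathcal D$ such that*

$$\Big(\sum_j\lambda_jD_j\Big)^{-1}\sum_j\lambda_jD_js^j\in C.\tag{11}$$

Each coordinate of the point in (11) is an average, with positive weights, of the corresponding coordinates of the $s^j$. Scaled convexity is therefore preserved under intersection with a box.

**Theorem 4.1.** *The zero set of a $P_*(\kappa)$-graph is scaled convex with constant $\kappa$. In particular, if $f$ is a continuous $P_*(\kappa)$-mapping with $S^*\neq\emptyset$, then $S^*$ and the set $A$ in (4) are scaled convex with constant $\kappa$.*

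*Proof.* Fix $s^j\in Z(G)$ and weights $\lambda_j$. As the $D_j$ range over $\mathcal D$, the coordinates of the point in (11) range independently over compact intervals. These points thus fill a compact box $Q$. We must show that $Q$ meets $Z(G)$.

Let $(x,y)\in G$ solve (10) for this box and $z=0$. Since $(s^j,0)\in G$, there is $D_j\in\mathcal D$ with $(x-s^j)^TD_jy\ge0$. Put

$$D=\sum_j\lambda_jD_j\in\mathcal D,\qquad c=D^{-1}\sum_j\lambda_jD_js^j\in Q.$$

Averaging the $r$ inequalities gives $(x-c)^TDy\ge0$. By (9) and (10),

$$\|q(x)\|^2\le(x-c)^TDq(x)\le\mu(c-x)^TDx\le\mu\big(\tau\|c\|\|x\|-\|x\|^2\big).$$

Thus $\|x\|\le\tau\max_{c\in Q}\|c\|$ for every $\mu$. As $\mu\to0$, it follows that $q(x)\to0$ and $y\to0$. Any accumulation point of $x$ lies in $Q\cap Z(G)$. The last assertion follows by taking $G=G_1$ and $G=G_2$. □

**Remark 4.1.** The interval $[1,\tau]$ cannot be shortened, even for $n=2$. In Example 3.1, take $\gamma'(t)=(\tau,1)$ for $t<1$ and $\gamma'(t)=(1,\tau)$ for $t>1$. Every solution has $x_2\le1$ or $x_1\ge\tau$. Combine the solutions $0$ and $(1+\tau)e$ with equal weights, using diagonal entries in $[1,\tau']$ with $\tau'<\tau$. Both coordinates of the result lie in $(1,\tau)$, so it is not a solution.

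The first part of the next result uses Menger's method of repeated midpoints, which is familiar from the theory of monotone path-connected sets [1].

**Corollary 4.1.** *Let $C$ be scaled convex.*

*(i) Any two points of $C$ are joined by a path in $C$ along which each coordinate is constant or strictly monotone.*

*(ii) For every $c\in C$, the set $C\setminus\{c\}$ has at most two path components.*

*Proof.* (i) Assign the two points to the times $0$ and $1$. Define the path at dyadic times by repeatedly applying (11), with equal weights, to consecutive points. Each nonzero coordinate increment is split into two increments of the same sign, and each of these is at most $\tau/(1+\tau)$ times as large. Zero increments remain zero. The path therefore extends continuously to $[0,1]$ and has the required property. It lies in $C$ because $C$ is closed.

(ii) If $s$ and $s'$ lie in different path components, the path in (i) passes through $c$. Hence $s-c$ and $s'-c$ have opposite sign vectors. Three nonzero sign vectors cannot be pairwise opposite. □

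Thus the solution set of a continuous P_* problem is never a branching tree.

## 5. Analytic problems

By an *analytic set* we mean the common zero set $C$ of finitely many real analytic functions on $R^m$. A point $w\in C$ is *regular* if $C$ is an analytic submanifold near $w$, and then $T_w$ denotes the tangent space. The dimension $d$ of $C$ is the largest value of $\dim T_w$.

We use the following standard facts. Regular points are dense in $C$, and the remaining points form a semianalytic set of dimension less than $d$ [4]. Bounded semianalytic sets are definable in an o-minimal structure [8]. We also need two theorems.

**Theorem 5.1.** [5] *An analytic set $C$ of dimension $d$ has a fundamental class modulo 2. That is, the Borel–Moore homology group $H_d(C;\mathbb Z/2)$ contains a class that induces the generator of the local homology at each regular point $w$ with $\dim T_w=d$.*

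**Theorem 5.2.** ([2]; see also [3, Section 2].) *Let $F\subseteq R^m$ be definable in an o-minimal structure over $R$. Suppose that $F$ is the graph of a bounded continuous map on a nonempty bounded open subset of a $d$-dimensional coordinate subspace, and that*

*(a) for each index set $K$, the map $\pi_K$ is injective on $F$ if and only if $\dim\pi_K(F)=d$;*

*(b) $F$ and all its nonempty sections $\{w\in F:w_K=c\}$ are connected.*

*Then the pair $(\bar F,F)$ is homeomorphic to $([0,1]^d,(0,1)^d)$.*

Scaled convexity links the tangent space at one point to the whole set. Let $C$ be scaled convex and analytic, let $w$ be regular, and let $s\in C$. Applying (11) with weights $1-t$ and $t$ gives a point

$$w+t\Lambda_t(s-w)\in C,\qquad \Lambda_t=((1-t)D_1+tD_2)^{-1}D_2.$$

Letting $t\to0$ along a suitable sequence, we obtain

$$\Lambda(s-w)\in T_w\quad\text{for some diagonal }\Lambda\text{ with entries in }[\tau^{-1},\tau].\tag{12}$$

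An index set $B$ is called a *basis* at $w$ if $\pi_B:T_w\to R^B$ is an isomorphism.

**Lemma 5.1.** *Let $C$ be a nonempty analytic set of dimension $d$ that is scaled convex with constant $\kappa$.*

*(i) At all regular points the tangent space has dimension $d$, and the bases are the same.*

*(ii) Let $T$ be the tangent space at any one regular point. For all $s,s'\in C$ there is a diagonal $\Lambda$ with entries in $[\tau^{-3},\tau^3]$ such that $\Lambda(s-s')\in T$.*

*(iii) For every basis $B$, the map $\pi_B:C\to R^B$ is a homeomorphism.*

*Proof.* If $d=0$, then $C$ is a point by (12). Let $d\geq1$, let $w$ be regular with $\dim T_w=d$, and let $B$ be a basis at $w$.

We first show that $\pi_B(C)=R^B$. By (12), there is a constant $c$ with

$$\|s-w\|\le c\|s_B-w_B\|\quad\text{for all }s\in C.\tag{13}$$

Hence $\pi_B:C\to R^B$ is proper. By (13) and the inverse function theorem, it maps the full preimage of a small open ball about $w_B$ homeomorphically onto that ball.

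Proper push-forward commutes with restriction to open subsets of the target. The class in Theorem 5.1 is therefore sent to the nonzero element of $H_d(R^B;\mathbb Z/2)$. This element has a nonzero restriction to every open ball, so every ball meets $\pi_B(C)$. Since the image of a proper map is closed, $\pi_B(C)=R^B$.

For $i\in B$ and $r=1,2,\dots$, we can now choose $s^r\in C$ with $s^r_B=w_B+re^i$. By (13), a subsequence of $s^r/r$ converges to a vector $h^i$ with $h^i_B=e^i$. Let $w'$ be any regular point. Apply (12) to $w'$ and $s^r$, divide by $r$, and pass to the limit along a further subsequence. This gives

$$\Lambda_i(w')h^i\in T_{w'}\quad(i\in B),\tag{14}$$

where $\Lambda_i(w')$ is diagonal with entries in $[\tau^{-1},\tau]$. The $B$-parts of these $d$ vectors are positive multiples of the unit vectors, and $\dim T_{w'}\le d$. So the vectors span $T_{w'}$, and $B$ is a basis at $w'$. This proves (i).

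To prove (ii), write $T=T_{\bar w}$, and let $w'$ be regular. First let $g$ be an elementary vector of $T_{w'}$, that is, a nonzero vector of minimal support. The vectors of $T_{w'}$ that vanish wherever $g$ does form a line. Hence some basis $B$ consists of $d-1$ zero coordinates of $g$ and one nonzero coordinate $i$. For this basis, $g$ is a multiple of the vector in (14). Using (14) at $\bar w$ as well, we find that

$$\Lambda_i(\bar w)\Lambda_i(w')^{-1}g\in T.$$

An arbitrary $g\in T_{w'}$ is a sum of elementary vectors whose nonzero coordinates have the same signs as those of $g$ [15]. No cancellation occurs in such a sum. Adding the corresponding vectors of $T$, we get $\Lambda g\in T$ for some diagonal $\Lambda$ with entries in $[\tau^{-2},\tau^2]$. Together with (12), this proves (ii) when $s'$ is regular. The general case follows by density and compactness.

Finally, (ii) gives $\|s-s'\|\le c'\|s_B-s'_B\|$ on $C$ for some constant $c'$. Since $\pi_B(C)=R^B$, part (iii) follows. □

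**Proposition 5.1.** *Let $C$ be as in Lemma 5.1, and let $N$ be an index set that contains a basis. Put*

$$P=\{w\in C:w_N\ge0\},\qquad P^\circ=\{w\in C:w_N>0\},$$

*and assume that $P^\circ\ne\emptyset$. Then, for some $l\in\{0,\dots,d\}$, the pair $(P,P^\circ)$ is homeomorphic to*

$$\big([0,1]^{d-l}\times[0,\infty)^l,\ (0,1)^{d-l}\times(0,\infty)^l\big).$$

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

*Case 1: $P$ is bounded.* We apply Theorem 5.2 to the bounded semianalytic set $P^\circ$. By Lemma 5.1(iii), it is a graph over the bounded open set $\pi_B(P^\circ)$ for any basis $B$. (If $d=m$, append a zero coordinate.)

The path of Corollary 4.1(i) between two points of $P^\circ$ stays in $P^\circ$ and preserves their common coordinates. This gives (b). Such a path from a point of $P$ to a point of $P^\circ$ lies in $P^\circ$ at all positive times. Hence the closure of $P^\circ$ is $P$.

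If $\pi_K$ is injective on $P^\circ$, its image has dimension $d$, because definable bijections preserve dimension. Conversely, suppose that the image has dimension $d$. The nonregular points have smaller dimension, so $\pi_K$ has rank $d$ on the tangent space at some regular point. Thus $K$ contains a basis, and $\pi_K$ is injective by Lemma 5.1(iii). This gives (a), and the result holds with $l=0$.

*Case 2: $P$ is unbounded.* Fix a regular point $\bar w$ and let $T=T_{\bar w}$. Apply (12) to points of $P$ tending to infinity, and normalize. This shows that the polyhedral cone $\{g\in T:g_N\ge0\}$ is nonzero. The cone is pointed because $N$ contains a basis.

Let $h$ generate an extreme ray, and put $N'=\{i\in N:h_i=0\}$, so that $N'\ne N$. There is $K\subseteq N'$ with $|K|=d-1$ such that

$$\{g\in T:g_K=0\}=Rh.\tag{15}$$

Then $K\cup\{j\}$ is a basis for each $j\in N\setminus N'$. Fix one such index $j_0$. By Lemma 5.1(iii), we may parametrize $C$ as $w=W(u,t)$, where $(u,t)=(w_K,w_{j_0})\in R^{d-1}\times R$.

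By (15) and Lemma 5.1(ii), the vector $W(u,t)-W(u,t')$ has the same sign vector as $h$ whenever $t>t'$. So $W_{N'}(u,t)$ does not depend on $t$, while $W_j(u,t)$ is strictly increasing in $t$ for $j\in N\setminus N'$. Since $K\cup\{j\}$ is a basis, $W_j(u,\cdot)$ has exactly one zero $t_j(u)$, and this zero is continuous in $u$. Put $\bar t(u)=\max_{j\in N\setminus N'}t_j(u)$. Then

$$P=\{W(u,t):\ W_{N'}(u,\bar w_{j_0})\ge0,\ t\ge\bar t(u)\},$$

and $P^\circ$ is described by the corresponding strict inequalities.

The section $C'=\{w\in C:w_{j_0}=\bar w_{j_0}\}$ is analytic and scaled convex. It is homeomorphic to $R^{d-1}$, so it has dimension $d-1$. The point $\bar w$ is regular in $C'$ with tangent space $\{g\in T:g_{j_0}=0\}$, so $K$ is a basis of $C'$. Define $P'$ and $P'^\circ$ from $C'$ and $N'$. The map

$$W(u,t)\mapsto\big(W(u,\bar w_{j_0}),\ t-\bar t(u)\big)$$

is a homeomorphism from $(P,P^\circ)$ onto $(P'\times[0,\infty),\,P'^\circ\times(0,\infty))$. In particular $P'^\circ\neq\emptyset$, and the induction hypothesis completes the proof. □

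We can now determine the topological type of the solution set.

**Theorem 5.3.** *Let $f:R^n\to R^n$ be a real analytic P_*-mapping with $S^*\ne\emptyset$. If $S^*$ is bounded, it is homeomorphic to a closed ball of some dimension $d\ge0$. If it is unbounded, it is homeomorphic to a closed half-space of some dimension $d\ge1$. In both cases the interior of the ball or half-space corresponds exactly to the maximally complementary solutions.*

*Proof.* If $I\cup J=\emptyset$, then $S^*=\{0\}$. Otherwise, consider the set $A$ in (4). It is analytic, being defined by $f_{I\cup O}(w_I,0)=0$ and $w_J=f_J(w_I,0)$. It is scaled convex by Theorem 4.1.

For each $i\in I\cup J$, some nonnegative point of $A$ has a positive $i$th coordinate. Applying (11) to these points gives a positive point of $A$. Proposition 5.1 therefore applies with $C=A$ and $N=I\cup J$.

As noted after (4), the sets $P$ and $P^\circ$ correspond to $S^*$ and to the maximally complementary solutions. We have $l=0$ exactly when $S^*$ is compact. For $l\ge1$, the set $[0,1]^{d-l}\times[0,\infty)^l$ is homeomorphic to a closed half-space, with interiors corresponding. □

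Lemma 5.1 also gives a converse of Theorem 4.1 for analytic sets.

**Theorem 5.4.** *A nonempty analytic set $C\subseteq R^m$ is the zero set of a continuous P_*-mapping on $R^m$ if and only if it is scaled convex with some constant $\kappa$. In that case the mapping can be chosen Lipschitz and $P_*(\kappa')$, where $1+\kappa'=(1+\kappa)^6$. If $C$ also contains a positive vector, the NCP of this mapping has solution set $\{w\in C:w\ge0\}$.*

*Proof.* Necessity follows from Theorem 4.1 applied to the graph of the mapping.

For sufficiency, let $T$ be as in Lemma 5.1 and put $G=C\times T^\perp$. This set is closed and homeomorphic to $R^m$. For any two of its points, Lemma 5.1(ii) gives $\Delta x^T(\tau^3\Lambda)\Delta y=0$, and the diagonal entries of $\tau^3\Lambda$ lie in $[1,\tau^6]$. So $G$ is a $P_*(\kappa')$-graph.

By Lemma 2.2, each $z\in R^m$ has a unique representation $z=x+y$ with $(x,y)\in G$, and $f(z)=y$ is Lipschitz. Its zero set is $C$. It is a $P_*(\kappa')$-mapping because $\Delta z\circ\Delta y\ge\Delta x\circ\Delta y$. Finally, a positive vector in $C$ solves the NCP, and then (3) shows that $f$ vanishes at every solution. □

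Analyticity cannot be replaced by smoothness in Theorem 5.3, however small $\kappa>0$ is.

**Example 5.1.** Let $\kappa>0$, and let $\Omega\subseteq[0,1]$ be any closed set containing $0$ and $1$. Choose a $C^\infty$ function $h\ge0$ on $R$ that is positive exactly on $[0,1]\setminus\Omega$. Scale it so that $\tau^{-1}\le1-h'\le\tau$. Let $\chi$ be a nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$. On $R^2$ define

$$g(x)=\chi(x_1+x_2-1-h(x_1))-\chi(1-x_1-x_2),\qquad f(x)=g(x)e.$$

The gradient of $g$ is a nonnegative combination of $(1-h',1)$ and $(1,1)$. It therefore lies in the closed convex cone $\{cDe:c\ge0,\ D\in\mathcal D\}$. Integrating along a segment gives $\Delta g=c\,e^TD\Delta x$ for some $c\geq0$ and $D\in\mathcal D$. Hence

$$\Delta x^TD\Delta f=c\,(e^TD\Delta x)^2\ge0,$$

and $f$ is a $C^\infty$ $P_*(\kappa)$-mapping. Since $g(0)<0$, the solutions are the nonnegative zeros of $g$:

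$$S^*=\{x\ge0:\ 1\le x_1+x_2\le1+h(x_1)\}.$$

This is a segment with one disc attached over each gap of $\Omega$. For $\Omega=\{0,\frac12,1\}$ it consists of two discs that touch at a point. For $\Omega=[0,\frac12]\cup\{1\}$ it is a disc with a segment attached at one point. Each of these two sets has a cut point and contains an open subset of the plane. Neither is a manifold with boundary, and neither is homeomorphic to a convex set.

## 6. Final remarks

For continuous P_* problems, convexity of the solution set is replaced by scaled convexity. The orthogonal projection is replaced by a Lipschitz retraction obtained from the regularized central path. For analytic problems, the solution set also has the topological type of a convex set.

Three limitations should be noted. As in [19], the mapping is assumed to be P_* on all of $R^n$, and the use of the set $A$ depends on this. Theorem 3.2 asserts convergence only along subsequences. Finally, Theorem 5.4 covers only analytic sets, and we do not determine which other scaled convex sets are solution sets of P_* problems.
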